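# Gradient Trajectories and Random Walks: The Exact Stable Rank and the Sharp Dimension of Convex Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Several methods for data selection and low-rank training presume that the training trajectory stays near a low-dimensional subspace. We determine how large this dimension can be for gradient descent on an arbitrary smooth convex loss, with any number of parameters. Our main tool is a comparison theorem: the gradient trajectory matrix never has a larger effective rank than a random walk with the same row norms. This holds for the stable rank and for every other Rényi rank. The worst-case stable rank after $T$ steps is exactly $\sum_{t=1}^T(\sqrt t-\sqrt{t-1})^2$, which is at most $1+\frac14\ln T$. The dimension needed to contain the iterates to relative accuracy $\epsilon$ is $\Theta(\min\{\sqrt{\log T}/\epsilon,\,(\log T/\epsilon)^{2/3}\})$, and it becomes $\Theta(\sqrt{\log T}/\epsilon^2)$ for SGD. For nonconvex losses we find the optimal additional term in the stable rank. Finally, training on $O(\epsilon^{-2}\log^2T)$ weighted examples in a subspace of dimension $O(\epsilon^{-1}\log T)$ can reproduce an entire convex training run.

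## 1 Introduction

**Data selection** replaces a training set by a small weighted subset on which training behaves in nearly the same way. Classical coreset guarantees hold at every parameter vector, and their sample sizes grow with the parameter dimension $d$ (Feldman & Langberg, 2011). An optimizer visits only a small part of the parameter space. Sequential coresets exploit this by approximating the loss in a ball and rebuilding the subset when the iterate leaves it (Huang et al., 2021).

Experiments suggest that the visited region is also low-dimensional. Gradients concentrate in a few directions (Gur-Ari et al., 2018), and networks can be retrained in the span of a few dozen principal components of their trajectories (Li et al., 2023). The recent work on SRS-Sampling (Anonymous; "SRS" below) proposes to measure this dimension by the stable rank of the Gradient Trajectory matrix (GT matrix), whose rows are the successive gradients. It then sets the sample size from that stable rank.

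The value of this proposal depends on whether the stable rank is small. Theorem 2 of SRS bounds it for the linear recursion $g_{t+1}=(I-\eta S)g_t$ with a fixed positive semidefinite $S$. That bound contains the ratio $\|g_0-g_0^\parallel\|^2/\|g_0^\parallel\|^2$, where $g_0^\parallel$ is the component of $g_0$ in the lowest eigenspace. The ratio can be arbitrarily large. Changes in $S$ are treated there as a small perturbation. This leaves open the following question:

*How many dimensions can a nonlinear training trajectory occupy?*

### 1.1 The Challenges and Our Contributions

There are two obstacles. **First**, the Hessian changes along the trajectory, so no fixed eigenbasis describes the dynamics. **Second**, convex gradient flows in Hilbert space can keep entering new directions forever (Baillon, 1978). A bound independent of $d$ must therefore grow with time, and a sharp bound needs the fastest possible example of this behavior.

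For the first obstacle, we characterize gradient trajectories by one family of linear inequalities on their Gram matrices (Theorem 1). A random walk read backwards satisfies all of them with equality, and we prove that it is extremal for every Rényi rank. For the second, we use the same characterization to turn a chain of circular arcs into a gradient trajectory that traverses it at the optimal rate.

The resulting worst-case laws do not involve $d$ or any spectral gap.

| Quantity after $T$ steps | Worst case | Theorem |
|---|---|---|
| Stable rank, convex loss | exactly $\sum_{t=1}^T(\sqrt t-\sqrt{t-1})^2$ | 2 |
| Components carrying a fraction $1-\delta$ of the gradient energy | $\Theta(\delta^{-1}\log T)$ | 3 |
| Stable rank, curvature at least $-\nu$ | $\Theta(\log T+\nu\eta T)$ | 4 |
| Dimension containing the iterates to accuracy $\epsilon$ | $\Theta(\min\{\sqrt{\log T}/\epsilon,(\log T/\epsilon)^{2/3}\})$ | 5 |
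| The same for SGD | $\Theta(\sqrt{\log T}/\epsilon^2)$ | 6 |

For example, a million steps of convex gradient descent have stable rank below $4.5$.

We give two consequences for data selection. Theorem 6 bounds how often a sampler must recompute locally valid scores. Theorem 7 gives a subset whose size depends on neither $d$ nor the dataset size, with a guarantee for the trajectory that the subset itself generates.

## 2 Preliminaries

Let $F(\theta)=\frac1n\sum_{i=1}^nf_i(\theta)$ on $\mathbb R^d$. We absorb the learning rate into the gradient and write gradient descent as
$$\theta_{t+1}=\theta_t-g_t,\qquad g_t=\eta\nabla F(\theta_t),\qquad 0\le t<T.$$
Throughout, $T\ge2$, $\ell=\log_2T$ and $g_0\neq0$. All implied constants are absolute.

**Assumption 1** (Convexity and Smoothness)**.** *$F$ is convex, $\nabla F$ is $L$-Lipschitz, and $0<\eta\le1/L$.*

This assumption is in force except in Theorem 4. A *worst case* is a supremum over $d$, $F$ and $\theta_0$. Our examples use $\eta=1/L$.

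The **GT matrix** is $D_T=[g_0,\dots,g_{T-1}]^\top$. It contains all trained parameters, so it is the GT matrix of one layer when the other layers are frozen. We write
$$G=D_TD_T^\top,\qquad a_t=\|g_t\|^2,\qquad b_t=a_t-a_{t+1},\qquad R=\|\theta_T-\theta_0\|,$$
with the convention $a_T=0$.

**Definition 1** (Ranks of the GT Matrix)**.** *Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $D_T$, and let $\pi_j=\sigma_j^2/\|D_T\|_F^2$. The Rényi rank of order $p\in(0,\infty]$ is*
$$\mathrm{rk}_p(D_T)=\Big(\sum_j\pi_j^p\Big)^{1/(1-p)},$$
*taken as a limit at $p=1$ and $p=\infty$. We write $\mathrm{pca}_\delta(D_T)$ for the least $k$ with $\sum_{j>k}\pi_j\le\delta$.*

**Remark 1.** Order $\infty$ gives the stable rank $\mathrm{sr}(D_T)=\|D_T\|_F^2/\|D_T\|_2^2$. Order $2$ gives the participation ratio, and order $1$ gives the exponential of the spectral entropy.

**Definition 2** (Trajectory Dimension)**.** *$\dim_\rho$ is the least dimension of a linear subspace $V$ such that $\mathrm{dist}(\theta_t-\theta_0,V)\le\rho$ for all $0\le t\le T$.*

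## 3 Method

We first remove the loss function from the problem.

**Theorem 1** (Characterization of GT)**.** *Vectors $g_0,\dots,g_{T-1}\in\mathbb R^d$ are the steps of gradient descent on some convex function with $(1/\eta)$-Lipschitz gradient if and only if*
$$\sum_{u=s+1}^{t}\langle g_s-g_u,\,g_u\rangle\ \ge\ 0\qquad\text{for all }0\le s<t<T.\tag{1}$$

Taking $t=s+1$ shows that $a_t$ is nonincreasing. We can therefore define the **reference walk**
$$\hat g_t=\sum_{j=t}^{T-1}\sqrt{b_j}\,e_j,\qquad \hat D_T=[\hat g_0,\dots,\hat g_{T-1}]^\top,$$
where the $e_j$ are orthonormal. Read backwards in time, it has orthogonal increments, as a random walk in high dimension does. Its row norms are those of $D_T$, and its Gram matrix is
$$K_{su}=a_{\max(s,u)}.$$
Every summand in (1) vanishes for the reference walk. Hence the reference walk of any nonincreasing nonnegative sequence is itself a gradient trajectory.

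Condition (1) says that a gradient can turn only by losing norm. This suggests checkpoints whose spacing grows with time. For $\delta\in(0,1]$, set
$$t_0=0,\qquad t_{j+1}=\min\{T,\ t_j+1+\lfloor\delta t_j\rfloor\},\tag{2}$$
and stop when $t_J=T$. Let $I_j=\{t_j,\dots,t_{j+1}-1\}$ and $h_j=|I_j|$. Algorithm 1 uses these checkpoints to select a subspace and a subset together.

---

**Algorithm 1** Joint Selection of a Subspace and a Subset

**Input:** losses $f_1,\dots,f_n$, the full-data iterates $\theta_0,\dots,\theta_T$, and $\epsilon\in(0,1)$.

1. Form the grid (2) with $\delta=\epsilon/3$. Let $V=\mathrm{span}\{\theta_{t_j}-\theta_0:1\le j\le J\}$.
2. For every $i$ and $j<J$, form the affine function on $\theta_0+V$ given by
$$H_{ij}(z)=\frac1{h_j}\sum_{u\in I_j}\big(f_i(\theta_u)+\langle\nabla f_i(\theta_u),z-\theta_u\rangle\big).$$
3. Let the vector $x_i$ list the values $f_i(\theta_{t_0}),\dots,f_i(\theta_{t_J})$ and the coefficients of all $H_{ij}$. It has at most $(J+1)^2$ entries.
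4. By Carathéodory's theorem, find a probability vector $\mu$ with at most $(J+1)^2+1$ nonzero entries and $\sum_i\mu_ix_i=\frac1n\sum_ix_i$.

**Output:** $V$ and $\tilde F=\sum_i\mu_if_i$.

---

## 4 Theoretical Analysis

Section 4.1 treats the spectrum of the GT matrix, Section 4.2 the iterates, and Section 4.3 the guarantee for Algorithm 1. Complete proofs are in Section B.

### 4.1 Stable Rank and Spectrum of the GT Matrix

**Theorem 2** (The random walk is extremal)**.** *For every $p\in(0,\infty]$,*
$$\mathrm{rk}_p(D_T)\le\mathrm{rk}_p(\hat D_T).$$
*Moreover, for every $T$, the worst-case stable rank is attained and equals*
$$s_T:=\sum_{t=1}^T\big(\sqrt t-\sqrt{t-1}\big)^2,\qquad\text{where}\qquad \tfrac14\ln T\le s_T\le1+\tfrac14\ln T .$$

Since the reference walk is a gradient trajectory, the first inequality is the best possible bound in terms of gradient norms. It requires no Hessian or Jacobian. The bound $s_T$ is known before training starts. It applies in particular to the linear model of SRS whenever $\eta\|S\|_2\le1$.

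*Proof sketch.* By (1), $G-K$ has a nonnegative inner product with every symmetric matrix whose rows are nonnegative and nonincreasing to the right of the diagonal. A discrete maximum principle shows that $K(K+zI)^{-1}$ and all positive powers of $K$ have this form. Convexity of trace functions then compares the spectra (Section B.2).

The stable rank does not describe the tail of the spectrum. The next result does.

**Theorem 3** (Spectral decay)**.** *For $\delta\in(0,1]$, we have $\mathrm{pca}_\delta(D_T)\le2+\ell/\delta$. For $T^{-1/2}\le\delta\le1/16$, some gradient trajectory has $\mathrm{pca}_\delta(D_T)\ge\ell/(128\delta)$.*

For quadratic losses, the singular values decay geometrically (Beckermann & Townsend, 2017). Linear models thus predict a dependence $\log(1/\delta)$, whereas convex losses can require $1/\delta$.

**Beyond convexity.** The stable rank bound extends to nonconvex losses and to larger steps.

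**Theorem 4** (Nonconvex losses)**.** *Let $\nabla F$ be $L$-Lipschitz and $0<\eta<2/L$. Suppose that, for some $\nu\ge0$ and all $0\le s<t\le T$,*
$$F(\theta_t)\ge F(\theta_s)+\langle\nabla F(\theta_s),\theta_t-\theta_s\rangle-\tfrac\nu2\|\theta_t-\theta_s\|^2.\tag{3}$$
*Then*
$$\mathrm{sr}(D_T)\le\frac{4s_T+2\nu\eta T}{2-\eta L}.$$
*For $\eta=1/L$ and $0\le\nu\le L$, the worst case is $\Theta(\log T+\nu\eta T)$.*

**Remark 2.** Suppose each $f_i$ is a differentiable, convex, 1-Lipschitz function of a scalar network output. If that output has a $\beta$-Lipschitz gradient in $\theta$ on the convex hull of the iterates, Taylor's inequality gives (3) with $\nu=\beta$. For wide smooth networks near initialization in the tangent-kernel scaling, $\beta$ decreases with the width (Liu et al., 2020).

### 4.2 Parameter Trajectory in a Low-Dimensional Subspace

Late gradients carry little energy, but they can move the parameters far. The iterates therefore obey a different law.

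**Theorem 5** (Dimension of gradient descent)**.** *For $1/T\le\epsilon\le1/40$, the worst case of $\dim_{\epsilon R}$ is*
$$\Theta\left(\min\left\{\frac{\sqrt{\log T}}{\epsilon},\ \Big(\frac{\log T}{\epsilon}\Big)^{2/3}\right\}\right).$$

*Coarse accuracy.* The first upper bound follows from the length of the path. The matching example follows a chain of quarter circles through mutually orthogonal points. A small component resembling a random walk makes it satisfy (1).

*Fine accuracy.* For $\epsilon$ below about $(\log T)^{-1/2}$, it is better to approximate the path by adaptively chosen line segments. Reference walks show that no subspace improves on this by more than a constant factor (Section B.5).

Next consider SGD,
$$\theta_{t+1}=\theta_t-\eta(\nabla F(\theta_t)+\xi_t),\qquad \mathbb E[\xi_t\mid\mathcal F_t]=0,$$
where $\mathcal F_t$ is the history before step $t$. Call $\theta_0$ the first *anchor*. Whenever an iterate is farther than a prescribed radius from the latest anchor, it becomes the next anchor.

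**Theorem 6** (Dimension of SGD)**.** *Let $\theta^*$ minimize $F$, and let $B>0$ satisfy*
$$\|\theta_0-\theta^*\|^2+\eta^2\sum_{t<T}\mathbb E\|\xi_t\|^2\le B^2 .$$
*For $\epsilon\in(0,1]$, the expected number of anchors at radius $\epsilon B$ is $O(\sqrt{\log T}/\epsilon^2)$, and hence so is $\mathbb E\dim_{\epsilon B}$. Both bounds are optimal in the worst case for $T^{-1/4}\le\epsilon\le1/80$.*

With bounded variance and the usual learning rate of order $T^{-1/2}$, the scale $B$ does not grow with $T$.

**Cost of scoring.** Consider a sampler that computes per-example scores at each anchor and draws a fresh unbiased minibatch from them at every step. The scores may be the loss strata of SRS. They are then always computed within distance $\epsilon B$ of the current iterate, using only $O(\sqrt{\log T}/\epsilon^2)$ scoring passes in expectation. This statement does not cover reusing one minibatch for many steps.

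### 4.3 Data Selection for Trajectory Approximation

**Theorem 7.** *Suppose every $f_i$ satisfies Assumption 1. Algorithm 1 returns a subspace of dimension at most $2+3\ell/\epsilon$ and a subset of size at most $(3+3\ell/\epsilon)^2+1$. Let $\Pi_V$ be the orthogonal projection onto $V$, and define*
$$z_0=\theta_0,\qquad z_{t+1}=z_t-\eta\,\Pi_V\nabla\tilde F(z_t).$$
*Then $\|z_t-\theta_t\|\le\epsilon R$ for all $0\le t\le T$.*

*Proof sketch.* The matched values bound $\tilde F$ from above along the checkpoint polygon. The matched affine functions bound it from below on the whole subspace. The accumulated gap between these bounds controls the distance between the two runs (Section B.7).

Algorithm 1 uses the full-data run, so it compresses that run and does not speed it up. We do not claim that its sizes are optimal.

**Remark 3** (The projection is needed)**.** Take $\eta=L=1$, $\theta=(x,y)\in\mathbb R\times\mathbb R^n$, $\theta_0=(1,0)$ and $f_i=x^2/2+\langle e_i-\mathbf 1/n,y\rangle$. The full-data GT matrix has rank one, and $R=1$. A probability vector $\mu$ supported on $m\le n/2$ examples satisfies $\|\mu-\mathbf 1/n\|^2\ge1/m-1/n\ge1/(2m)$. Unprojected training on it drifts by at least $T/\sqrt{2m}$. Accuracy $\epsilon$ therefore requires $m\ge\min\{n/2,\,T^2/(2\epsilon^2)\}$, although the stable rank is one.

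## 5 Conclusion

Convexity alone forces training trajectories to be low-dimensional. We have determined the exact worst-case stable rank, and the optimal orders of the spectral tail and of the trajectory dimension. Restricting training to the trajectory's subspace reduces the required subset size from polynomial to polylogarithmic in $T$. For deep networks, our bound is informative when $\nu\eta\ll1$, and Theorem 4 shows that smoothness and a curvature bound cannot give more. Further progress there must use the architecture or the data.

## A Other Related Works

**Low-Rank Analysis of Trajectories.** Antognini & Sohl-Dickstein (2018) observed that the principal components of parameter trajectories resemble those of random walks. Theorem 2 concerns gradients instead, and is a deterministic inequality. Calvo (2026) studies a temporal rank of gradient increments as a complexity parameter. Bégout et al. (2026) prove asymptotic directional alignment near nondegenerate minimizers. Our bounds cover the whole run and need no nondegeneracy.

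**Geometry of Convex Gradient Methods.** Theorem 1 comes from eliminating the function values in the performance estimation framework of Drori & Teboulle (2014) and Taylor et al. (2017). Lemma 1(b) below is a discrete counterpart of the half-derivative regularity of velocities in evolution inequalities (Savaré, 1996). Lemma 1(c) is a counterpart of the smoothing estimate of Brezis (1973). The upper bound $\sqrt{\log T}/\epsilon$ in Theorem 5 is a short consequence of that estimate, and the contribution in that regime is the matching example. Gupta et al. (2021) obtained path lengths of order $\sqrt{\log\kappa}$ for quadratics with condition number $\kappa$.

The chain of quarter circles goes back to examples without norm convergence (Baillon, 1978; Hundal, 2004). Durand-Cartagena & Lemenant (2019) realize suitable self-contracted curves as convex gradient flows. Our construction also controls the traversal time optimally.

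**Coresets for Training.** Carathéodory's theorem is an established tool for exact coresets (Maalouf et al., 2019). The error accounting in Section B.7 is related to the a posteriori estimates of Nochetto et al. (2000). Inane et al. (2026) study how faithfully subset training reproduces full-data training, and relate this to gradient discrepancy along a trajectory.

## B Proofs

Replacing each loss by $\eta$ times itself, we normalize $\eta=1$. Under Assumption 1, $F$ is then convex with a 1-Lipschitz gradient. We write $F_t=F(\theta_t)$.

All lower bounds on subspace dimension use one fact. If $e_1,\dots,e_N$ are orthonormal and $\dim V=k$, then $\sum_j\|\Pi_Ve_j\|^2\le k$, and so
$$\sum_{j=1}^N\mathrm{dist}(e_j,V)^2\ge N-k.\tag{4}$$

### B.1 Characterization of Gradient Trajectories

We use the interpolation theorem of Taylor et al. (2017). Finitely many triples $(\theta_t,g_t,F_t)$ are the points, gradients and values of a convex function on $\mathbb R^d$ with 1-Lipschitz gradient if and only if, for all $s,t$,
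$$F_s\ge F_t+\langle g_t,\theta_s-\theta_t\rangle+\tfrac12\|g_s-g_t\|^2.$$

**Proof of Theorem 1.** Put $\phi_t=F_t-a_t/2$. For $s<t$, substitute $\theta_s-\theta_t=\sum_{u=s}^{t-1}g_u$. The two interpolation inequalities for this pair become
$$\sum_{u=s+1}^tG_{ut}\ \le\ \phi_s-\phi_t\ \le\ \sum_{u=s+1}^tG_{su}.\tag{5}$$

Suppose (5) holds. Its left inequality for consecutive indices gives $\phi_{u-1}-\phi_u\ge a_u$. Summing over $s<u\le t$ and applying the right inequality gives (1).

Conversely, suppose (1) holds. Then $G_{s,s+1}\ge a_{s+1}$, so $\|g_{s+1}\|\le\|g_s\|$. Define $\phi$ by $\phi_0=0$ and $\phi_{u-1}-\phi_u=a_u$. The right inequality in (5) is now (1). The left one holds because $G_{ut}\le\|g_u\|\|g_t\|\le a_u$ for $u\le t$. ∎

**Lemma 1.** *Every gradient trajectory has the following properties.*

*(a) The sequence $a_t$ is nonincreasing.*

*(b) For $s\le t<T$, we have $\sum_{u=s}^t\|g_u-g_s\|^2\le(t-s)(a_s-a_t)$.*

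*(c) For $s<t\le T$, we have $\|\theta_t-\theta_s\|^2\ge\sum_{u=s}^{t-1}(2(u-s)+1)a_u\ge(t-s)^2a_{t-1}$. In particular,*
$$\sum_{t<T}(t+1)^2b_t=\sum_{t<T}(2t+1)a_t\le R^2.\tag{6}$$

*Proof.* Part (a) was shown above. By (1),
$$\sum_{u=s}^t(a_s+a_u-2G_{su})\le\sum_{u=s}^t(a_s-a_u),$$
which gives (b). For (c), expand $\|\sum_{u=s}^{t-1}g_u\|^2$ and apply (1) to each row above the diagonal. The equality in (6) is summation by parts. ∎

**Lemma 2.** *For the grid (2), let $\Delta_j=a_{t_j}-a_{t_{j+1}}$. Then $J\le2+\ell/\delta$ and*
$$\sum_{u\in I_j}\|g_u-g_{t_j}\|^2\le(h_j-1)\Delta_j .$$
*Moreover,*
$$\sum_j(h_j-1)\Delta_j\le\delta\|D_T\|_F^2,\qquad \sum_j(h_j-1)^2\Delta_j\le\delta^2R^2 .$$

*Proof.* We have $T>t_{J-1}\ge(1+\delta)^{J-2}\ge2^{\delta(J-2)}$, which bounds $J$. The next claim follows from Lemma 1(b). For the last two, use $h_j-1\le\delta t_j$ and $\Delta_j=\sum_{t\in I_j}b_t$, together with $\sum_t(t+1)b_t=\|D_T\|_F^2$ and (6). ∎

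### B.2 Comparison with the Reference Walk

Let $\mathcal C$ be the closed convex cone of symmetric, entrywise nonnegative $T\times T$ matrices $P$ such that $P_{su}$ is nonincreasing in $u$ for $u\ge s$. The matrix $G-K$ has zero diagonal, and (1) says that $\sum_{u=s+1}^t(G-K)_{su}\ge0$. Summation by parts in each row gives
$$\mathrm{tr}\big(P(G-K)\big)\ge0\qquad\text{for all }P\in\mathcal C.\tag{7}$$

**Lemma 3.** *For all $z>0$ and $\alpha>0$, the matrices $P_z=K(K+zI)^{-1}$ and $K^\alpha$ belong to $\mathcal C$.*

*Proof.* By continuity, we may assume that all $b_j>0$. We have $K=U\,\mathrm{diag}(b)\,U^\top$ with $U_{tj}=\mathbf 1\{t\le j\}$. Hence, setting $v_T=0$,
$$v^\top K^{-1}v=\sum_{j<T}\frac{(v_j-v_{j+1})^2}{b_j}.$$
Let $v$ be column $s$ of $P_z=(I+zK^{-1})^{-1}$. It is the unique minimizer of $\frac12v^\top(I+zK^{-1})v-v_s$. Taking entrywise absolute values does not increase this expression, so $v\ge0$.

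Put $c_u=(v_u-v_{u+1})/b_u$. Then $c_{T-1}\ge0$. For $u>s$, row $u$ of the equation $(I+zK^{-1})v=e_s$ reads $c_{u-1}=c_u+v_u/z$. Backward induction gives $c_u\ge0$ for all $u\ge s$. Thus $P_z\in\mathcal C$.

For $0<\alpha<1$, the matrix $K^\alpha$ is a positive multiple of $\int_0^\infty P_z\,z^{\alpha-1}dz$, so it lies in $\mathcal C$. Consequently, all nonnegative powers of $K$ are entrywise nonnegative. For $\alpha\ge1$, each column of $K^\alpha=KK^{\alpha-1}$ is therefore a nonnegative combination of columns of $K$. These columns are nonnegative and nonincreasing, so $K^\alpha\in\mathcal C$. ∎

**Proof of Theorem 2.** Klein's inequality states that, for a convex $C^1$ function $\varphi$ on $[0,\infty)$,
$$\mathrm{tr}\,\varphi(G)\ge\mathrm{tr}\,\varphi(K)+\mathrm{tr}\big(\varphi'(K)(G-K)\big).$$

*Orders $p>1$.* Take $\varphi(x)=x^p$. Lemma 3 and (7) give $\mathrm{tr}\,G^p\ge\mathrm{tr}\,K^p$.

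*Orders $p<1$.* Take $\varphi(x)=-\ln(1+x/z)$, so that $\varphi'(K)=(P_z-I)/z$. Since $\mathrm{tr}\,G=\mathrm{tr}\,K$, we obtain
$$\ln\det(I+G/z)\le\ln\det(I+K/z).$$
The integral $\int_0^\infty\ln(1+x/z)z^{p-1}dz$ is a positive constant times $x^p$. Integrating therefore gives $\mathrm{tr}\,G^p\le\mathrm{tr}\,K^p$.

As the traces agree, both cases give $\mathrm{rk}_p(D_T)\le\mathrm{rk}_p(\hat D_T)$. The orders $1$ and $\infty$ follow by taking limits.

*The exact stable rank.* For $0\le t<T$, let
$$w_t=\sqrt{t+1}-\sqrt t,\qquad W_t=\sum_{u\le t}w_u=\sqrt{t+1},$$
and set $W_{-1}=0$. Then $ww^\top\in\mathcal C$ and $\|w\|^2=s_T$. By (7),
$$s_T\|G\|_2\ge w^\top Gw\ge w^\top Kw=\sum_ta_t(W_t^2-W_{t-1}^2)=\mathrm{tr}\,G .$$
Thus $\mathrm{sr}(D_T)\le s_T$.

For equality, set $w_T=0$ and take the reference walk with $b_j=(w_j-w_{j+1})/W_j>0$. Then $(Kw)_t=\sum_{j\ge t}b_jW_j=w_t$. Since $K$ and $w$ have positive entries, the Perron–Frobenius theorem gives $\|K\|_2=1$. Also $\mathrm{tr}\,K=w^\top Kw=s_T$.

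Finally, $\sqrt t-\sqrt{t-1}=\int_{t-1}^t\frac{du}{2\sqrt u}$. Its square is at least $1/(4t)$. For $t\ge2$, it is at most $\frac14\ln\frac t{t-1}$ by Cauchy–Schwarz. Summing proves the bounds on $s_T$. ∎

### B.3 Spectral Decay

We use the following family of examples twice. Given an integer $1\le M\le T/2$, put $m=\lfloor\log_2(T/M)\rfloor$ and $N=mM$. List the integers $2^i(M+r)$, for $0\le i<m$ and $0\le r<M$, as $\tau_1<\dots<\tau_N$. Set $\tau_0=0$ and $\tau_{N+1}=2^mM\le T$. Then
$$\min\{\tau_j-\tau_{j-1},\ \tau_{j+1}-\tau_j\}\ge\frac{\tau_j}{2M}\qquad(1\le j\le N).\tag{8}$$
For any positive $c_1,\dots,c_N$, the sequence
$$g_t=\sum_{j\le N:\ \tau_j>t}c_je_j\tag{9}$$
satisfies (1) with equality, so it is a gradient trajectory.

**Proof of Theorem 3.** For the upper bound, replace every row $g_u$ with $u\in I_j$ by $g_{t_j}$. The resulting matrix has rank at most $J$. By Lemma 2, its squared Frobenius distance from $D_T$ is at most $\delta\|D_T\|_F^2$.

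For the lower bound, use (9) with $c_j=\tau_j^{-1/2}$ and $M=\lfloor1/(16\delta)\rfloor$. Then $\|D_T\|_F^2=N$. The gradient has a constant value $\gamma_j$ on $[\tau_{j-1},\tau_j)$, and $\gamma_j-\gamma_{j+1}=c_je_j$. For a subspace $V$ of dimension $k$, (8) and (4) give
$$\begin{aligned}\sum_t\mathrm{dist}(g_t,V)^2&\ge\sum_{j=1}^N\frac{\tau_j}{4M}\big(\mathrm{dist}(\gamma_j,V)^2+\mathrm{dist}(\gamma_{j+1},V)^2\big)\\&\ge\frac1{8M}\sum_{j=1}^N\mathrm{dist}(e_j,V)^2\ \ge\ \frac{N-k}{8M}.\end{aligned}$$
If the left side is at most $\delta N$, then $k\ge N/2$. The range of $\delta$ ensures $M\ge1/(32\delta)$ and $m\ge\ell/2$. ∎

### B.4 Nonconvex Losses

**Proof of Theorem 4.** In terms of the original parameters, put $c=1-\eta L/2$ and $\alpha=\nu\eta$. Let $\lambda=\|G\|_2$. After normalization, the descent lemma gives $F_u-F_{u+1}\ge ca_u$. By (3), for $s\le t<T$,
$$c\sum_{u=s}^ta_u\le F_s-F_{t+1}\le\sum_{u=s}^tG_{su}+\frac\alpha2\Big\|\sum_{u=s}^tg_u\Big\|^2\le\sum_{u=s}^t\Big(G_{su}+\frac{\alpha\lambda}2\Big).$$
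Sum by parts against the decreasing weights $w_u$ of Section B.2, multiply by $w_s$, and sum over $s$. This gives
$$c\sum_ua_uw_uW_u\le\frac12\Big(w^\top Gw+\sum_sw_s^2a_s\Big)+\frac{\alpha\lambda}2\sum_uw_uW_u .$$
We have $\frac12\le w_uW_u\le1$ and $a_s\le\lambda$. Hence $\frac c2\mathrm{tr}\,G\le\lambda(s_T+\alpha T/2)$, which is the upper bound.

Theorem 2 supplies the lower bound $\Omega(\log T)$. It remains to obtain $\Omega(\alpha T)$ when $\alpha\le1$ and $\alpha T>2$. Let $\psi$ be an even function whose derivative is $-x$ on $[0,1]$, $x-2$ on $[1,2]$, and $0$ on $[2,\infty)$. Put $M=\lceil1/\alpha\rceil$ and $N=\lfloor(T-1)/M\rfloor\ge1$.

The normalized loss $\alpha\sum_{j=1}^N\psi(x_j)$ has an $\alpha$-Lipschitz gradient, so it meets the hypotheses. Start coordinate $j$ at $(1+\alpha)^{-jM}$. Then
$$\frac{|(D_T)_{tj}|}{\alpha}=\begin{cases}(1+\alpha)^{t-jM},&t\le jM,\\(1-\alpha)^{t-jM},&t>jM.\end{cases}$$
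These numbers are at most $2^{-\alpha|t-jM|}$. Their row sums are at most $4$ and their column sums at most $4/\alpha$, so $\|D_T\|_2^2\le16\alpha$. In each column, at least $M$ of them are at least $1/e$. Therefore $\mathrm{sr}(D_T)\ge\alpha NM/(16e^2)=\Omega(\alpha T)$. ∎

### B.5 Dimension of Gradient Descent

**Upper bound in Theorem 5.** Put $\rho=\epsilon R$. By (6) and Cauchy–Schwarz,
$$\sum_t\|g_t\|\le R\Big(\sum_{t<T}\frac1{2t+1}\Big)^{1/2}\le R\sqrt{1+\ln T}.$$
Consecutive anchors at radius $\rho$ are more than $\rho$ apart. The span of their displacements from $\theta_0$ gives $\dim_\rho\le\sqrt{1+\ln T}/\epsilon$.

For the second bound, start from $\tau_0=0$. Let $\tau_{j+1}$ be the least $t\in(\tau_j,T)$ with
$$(t-\tau_j)^2(a_{\tau_j}-a_t)>\rho^2,$$
and stop at $\tau_N$ when there is no such $t$. Put $\tau_{N+1}=T$. For $\tau_j<t\le\tau_{j+1}$, Cauchy–Schwarz and Lemma 1(b) give
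$$\|\theta_t-\theta_{\tau_j}+(t-\tau_j)g_{\tau_j}\|^2\le(t-1-\tau_j)^2(a_{\tau_j}-a_{t-1})\le\rho^2 .$$
The span of the vectors $\theta_{\tau_j}-\theta_0$ and $g_{\tau_j}$, for $j\le N$, shows that $\dim_\rho\le2N+1$.

For $j<N$, define
$$\lambda_j=\log_2\frac{\tau_{j+1}+1}{\tau_j+1},\qquad E_j=\sum_{\tau_j\le t<\tau_{j+1}}(t+1)^2b_t .$$
Then $\sum_j\lambda_j\le\ell$ and $\sum_jE_j\le R^2$. At most $\ell$ indices have $\lambda_j>1$. For each other index,
$$\frac{\tau_{j+1}-\tau_j}{\tau_j+1}=2^{\lambda_j}-1\le\lambda_j,$$
so $\rho^2<\lambda_j^2E_j$. By Hölder's inequality, the number of these indices is at most
$$\rho^{-2/3}\sum_j\lambda_j^{2/3}E_j^{1/3}\le(\ell/\epsilon)^{2/3}.$$
Thus $\dim_\rho=O(\ell+(\ell/\epsilon)^{2/3})$. The second term of the theorem's minimum is the smaller one when $\epsilon\le\ell^{-1/2}$, and in that case $\ell\le(\ell/\epsilon)^{2/3}$. ∎

The lower bound at coarse accuracy rests on the following construction.

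**Lemma 4** (Chain of arcs)**.** *Let $m$ and $h$ be integers with $1\le h\le\sqrt m$, and let $N=\lfloor m/h\rfloor$. There is a gradient trajectory that reaches a minimizer in $(4^m-1)/3$ steps and has total displacement at most $5\sqrt m$. Moreover, there are orthonormal $e_1,\dots,e_N$ such that the projection of $\theta_t-\theta_0$ onto their span takes each of the values $\frac h2e_1,\dots,\frac h2e_N$.*

*Proof.* Take orthonormal vectors $e_0,e_1,\dots$ and put $r=h/2$. Join $re_0,re_1,re_2,\dots$ in order by quarter circles centered at the origin. Divide each arc into $h$ equal pieces, and let $q_0,\dots,q_m$ be the first division points, starting with $q_0=re_0$. Then $\|q_i-q_{i-1}\|\le\pi/4\le1$.

As a point moves along the chain towards $q_j$, its inner product with $q_j$ never decreases. Indeed, write $q_j=r(\cos\beta\,e_k+\sin\beta\,e_{k+1})$, and parametrize each arc by $\omega\in[0,\pi/2]$. The inner product is zero on the early arcs, $r^2\sin\omega\cos\beta$ on the arc ending at $re_k$, and $r^2\cos(\beta-\omega)$ on the last arc. Since all points have the same norm, it follows that for $j>i$,
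$$\langle q_i-q_{i-1},q_j-q_i\rangle\ge-\langle q_i-q_{i-1},q_i\rangle=-\tfrac12\|q_i-q_{i-1}\|^2\ge-\tfrac12 .$$

Take further orthonormal vectors $e_i'$, orthogonal to all $e_k$, and set
$$v_i=q_i-q_{i-1}+2(e_i'+e_{i+1}'),\qquad1\le i\le m.$$
Then
$$\|v_i\|^2\le9,\qquad\sum_{l=i+1}^j\langle v_i,v_l\rangle\ge4-\tfrac12=\tfrac72\quad(j>i).$$
Let phase $i$ consist of $4^{i-1}$ steps with $g_t=-4^{1-i}v_i$. After phase $m$, let $g_t=0$.

We verify (1). Fix $s$ in phase $i$. The sum in (1) is zero until the end of phase $i$, affine in $t$ during each later phase, and constant after phase $m$. At the end of phase $j>i$, it equals
$$4^{1-i}\sum_{l=i+1}^j\langle v_i,v_l\rangle-\sum_{l=i+1}^j4^{1-l}\|v_l\|^2\ \ge\ 4^{1-i}\big(\tfrac72-3\big)>0 .$$
For $s$ after phase $m$, all terms vanish. By Theorem 1, this is a gradient trajectory. Its endpoint has zero gradient and is therefore a minimizer.

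The squared displacement is at most $2r^2+16m\le25m$. At the end of phase $kh$, the component of $\theta_t-\theta_0$ in the span of $e_0,e_1,\dots$ is $r(e_k-e_0)$. This gives the stated projections. ∎

**Lower bound in Theorem 5.** Let $V$ have dimension $k$ and lie within $\epsilon R$ of every $\theta_t-\theta_0$.

*Case $\epsilon^2\ell\ge1/128$.* Take $m=\lfloor\ell/2\rfloor$ and $h=\lceil20\epsilon\sqrt m\rceil$. Since $\epsilon\le1/40$, we have $m\ge6$ and $h\le\sqrt m$. The trajectory of Lemma 4 fits within $T$ steps.

Project $V$ onto the span of $e_1,\dots,e_N$. Each $e_j$ is within $2\epsilon R/h\le1/2$ of the projected subspace, so (4) gives $k\ge3N/4$. In this case $h=O(\epsilon\sqrt\ell)$, and hence $k=\Omega(\sqrt\ell/\epsilon)$.

*Case $\epsilon^2\ell<1/128$.* Use (9) with $c_j=1/\tau_j$ and $M=\lfloor(128\epsilon^2\ell)^{-1/3}\rfloor\ge1$. Since $\epsilon\ge1/T$, we have $M\le T^{2/3}/4$ and $m\ge\ell/3$. Here
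$$\theta_t-\theta_0=-\sum_{j=1}^N\frac{\min(t,\tau_j)}{\tau_j}e_j,\qquad R^2=N .$$
On $[\tau_{j-1},\tau_{j+1}]$, all coordinates other than the $j$-th are affine in $t$. Consider the linear interpolation of $\theta_{\tau_{j-1}}$ and $\theta_{\tau_{j+1}}$ at time $\tau_j$. It differs from $\theta_{\tau_j}$ by a multiple of $e_j$. If $h$ and $h'$ are the two gaps in (8), this difference has norm
$$\frac{hh'}{(h+h')\tau_j}\ge\frac1{4M}.$$
The difference is within $2\epsilon R$ of $V$. Therefore
$$\mathrm{dist}(e_j,V)^2\le64M^2\epsilon^2N\le64M^3\epsilon^2\ell\le\tfrac12 .$$
By (4), $k\ge mM/2=\Omega((\ell/\epsilon)^{2/3})$. ∎

### B.6 Dimension of SGD

**Upper bound in Theorem 6.** The normalization $\eta=1$ also absorbs the learning rate into $\xi_t$. Set $\xi_t=0$ for $t\ge T$, and write $\theta^+=\theta-\nabla F(\theta)$. This map is nonexpansive. Convexity and the descent lemma give
$$\|\theta^+-y\|^2\le\|\theta-y\|^2+2\big(F(y)-F(\theta^+)\big)\qquad\text{for all }y.\tag{10}$$
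Let $\gamma_t=F(\theta_t^+)-F(\theta^*)$ and $v_t=\mathbb E[\|\xi_t\|^2\mid\mathcal F_t]$. Applying (10) with $y=\theta^*$ and telescoping gives the first of the two bounds
$$2\sum_t\mathbb E\gamma_t\le B^2,\qquad\sum_t\mathbb Ev_t\le B^2.\tag{11}$$
The second holds by hypothesis. Put $\rho=\epsilon B/13$.

*Step 1: segments that follow gradient descent.* We cut $\{0,\dots,T\}$ into segments $[\tau,\tau')$, starting at time $0$. Given $\tau$, run the noiseless iteration $u_0=\theta_\tau$, $u_{k+1}=u_k^+$. Let $\tau'$ be the first $t\in(\tau,T]$ with $\|\theta_t-u_{t-\tau}\|>\rho$, or $T+1$ if there is none. After the last segment, set all endpoints to $T+1$. All endpoints are bounded stopping times.

By nonexpansiveness, each step increases $\|\theta_t-u_{t-\tau}\|^2$ by at most $v_t$ in conditional expectation. Optional stopping gives
$$\rho^2\,\mathbb P(\tau'\le T)\le\mathbb E\sum_{\tau\le t<\tau'}v_t .$$
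Summing over segments, their number $Z$ satisfies
$$\mathbb EZ\le1+B^2/\rho^2.\tag{12}$$

*Step 2: dyadic increments.* For each segment and each $i\ge2$, define
$$d_i=\|\theta_{\tau+2^i}-\theta_{\tau+2^{i-1}}\|\cdot\mathbf 1\{\tau+2^i<\tau'\}.$$
Fix an offset $k\in[2^{i-2},2^{i-1})$, and put $s=\tau+k$ and $y=\theta_s^+$. Both $y$ and the event $\{s<\tau'\}$ are $\mathcal F_s$-measurable.

We have $\theta_{s+1}-y=-\xi_s$. By (10), each step $t>s$ increases $\|\theta_t-y\|^2$ by at most $2\gamma_s+v_t$ in conditional expectation. On $\{s<\tau'\}$, apply optional stopping at $\min(\tau+2^{i-1},\tau')$ and at $\min(\tau+2^i,\tau')$. Combining the two bounds through $\|x-x'\|^2\le2\|x-y\|^2+2\|x'-y\|^2$ gives
$$\mathbb Ed_i^2\le4\,\mathbb E\Big[\mathbf 1\{s<\tau'\}\Big(2^{i+1}\gamma_s+\sum_{s\le t<\min(\tau+2^i,\tau')}v_t\Big)\Big].$$
Average over the $2^{i-2}$ offsets, and then sum over $i$ and over segments. Each $\gamma_s$ receives a coefficient of at most $32$, and each $v_t$ a coefficient of at most $8$. By (11),
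$$\mathbb E\sum_{\text{segments}}\sum_id_i^2\le24B^2.\tag{13}$$

*Step 3: a short nearby path.* Consider a block of offsets $[2^i,2^{i+1})$ with $i\ge2$ and $\tau+2^i<\tau'$. By Lemma 1(a) and (c), the length of $u$ on this block is at most
$$2^i\|\nabla F(u_{2^i})\|\le2\|u_{2^i}-u_{2^{i-1}}\|\le2d_i+4\rho .$$
For offsets $k$ in the block with $\tau+k<\tau'$, define
$$y_k=\theta_{\tau+2^i}+\frac{d_i}{d_i+2\rho}\,(u_k-u_{2^i}).$$
Then $\|y_k-\theta_{\tau+k}\|\le\rho+4\rho+\rho=6\rho$. The path $y$ has length at most $2d_i$ within the block. Its jump to the next block, if there is one, is at most $2d_i+d_{i+1}$. Its total length in the segment is thus at most $5\sum_id_i$.

Consecutive anchors are more than $13\rho$ apart. If both lie in this segment at offsets of at least $4$, then $y$ travels more than $\rho$ between them. The segment therefore contains at most $5+5\sum_id_i/\rho$ anchors.

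At most $\ell Z$ of the $d_i$ are nonzero. By Cauchy–Schwarz, (12) and (13), the expected number of anchors is at most
$$5\,\mathbb EZ+\frac5\rho\sqrt{\ell\,\mathbb EZ}\,\sqrt{24}\,B=O(\sqrt\ell/\epsilon^2).\qquad∎$$

**Lower bound in Theorem 6.** Put $M=\lfloor(80\epsilon)^{-2}\rfloor\ge1$. Apply Lemma 4 with $m=\lfloor\ell/4\rfloor$ and $h=\lfloor\sqrt m\rfloor$, so that $N=\Omega(\sqrt\ell)$.

Condition (1) is invariant under scaling, so we may rescale this trajectory to have displacement $M^{-1/2}$. Translate it to end at $0$, and call its starting point $x$. The $N$ orthogonal vectors in the lemma now have norm at least $M^{-1/2}/20\ge4\epsilon$.

Let $F$ be the sum of $M$ copies of the corresponding loss, acting on mutually orthogonal spaces, and let $\theta_0=\theta^*=0$. Divide time into $M$ epochs of $\lfloor T/M\rfloor$ steps. Since $\epsilon\ge T^{-1/4}$, each epoch has more than $\sqrt T\ge4^m$ steps. At the first step of epoch $j$, let the noise be $\pm x$ in copy $j$, with a fair sign. At all other steps, let it be zero. We may take $B=1$.

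Call a copy *good* if this step moves it to $x$. A good copy follows the trajectory of Lemma 4 and returns to $0$ within its epoch. At all other times it rests at $0$.

Project onto the span of the vectors $e_1,\dots,e_N$ of all good copies. Differences of iterates then supply $N$ vectors of norm at least $4\epsilon$ per good copy, all mutually orthogonal. Each is within $2\epsilon$ of the projection of any subspace that realizes $\dim_\epsilon$. By (4), this dimension is at least $3N/4$ times the number of good copies. Hence
$$\mathbb E\dim_\epsilon\ge3MN/8=\Omega(\sqrt\ell/\epsilon^2).$$
The number of anchors is at least $\dim_\epsilon$. ∎

### B.7 Guarantee for Algorithm 1

**Proof of Theorem 7.** The size bounds follow from Lemma 2.

Let $H_j=\frac1n\sum_iH_{ij}$. By convexity, $f_i\ge H_{ij}$. The matching conditions therefore give
$$\tilde F\ge H_j\ \text{ on }\theta_0+V,\qquad\tilde F(\theta_{t_j})=F(\theta_{t_j}).$$
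The gradient of $H_j$ is $\bar g_j=(\theta_{t_j}-\theta_{t_{j+1}})/h_j\in V$. Define the checkpoint polygon by
$$y_t=\theta_{t_j}-(t-t_j)\bar g_j,\qquad t_j\le t\le t_{j+1}.$$

*One step.* Fix $j$, and drop it from $I_j,h_j,\Delta_j,\bar g_j,H_j$. Put $s=t_j$. On the affine space $\theta_0+V$, the function $\Psi=\tilde F-H$ is nonnegative and convex, and has a 1-Lipschitz gradient. The descent lemma gives $\|\nabla\Psi\|^2\le2\Psi$, where gradients are taken within that space.

For $t\in I$, we have $z_{t+1}-y_{t+1}=z_t-y_t-\nabla\Psi(z_t)$. Hence
$$\begin{aligned}\|z_{t+1}-y_{t+1}\|^2&\le\|z_t-y_t\|^2-2\big(\Psi(z_t)-\Psi(y_t)\big)+2\Psi(z_t)\\&=\|z_t-y_t\|^2+2\Psi(y_t).\end{aligned}\tag{14}$$

*The gap on one interval.* By the interpolation inequality and convexity, each decrement $F_u-F_{u+1}$ with $u\in I$ lies in $[a_{s+h},a_s]$. This interval has length $\Delta$. Also, $\tilde F(y_t)$ is at most the linear interpolation of $F_s$ and $F_{s+h}$. It follows that $\tilde F(y_t)\le F_t+(t-s)\Delta$, and so
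$$\sum_{t\in I}\tilde F(y_t)\le\sum_{t\in I}F_t+\frac{h(h-1)}2\Delta .$$

The mean of $y_t$ over $I$ is $\bar y=\theta_s-\frac{h-1}2\bar g$. Expanding $\|\sum_{u\in I}g_u\|^2$ gives
$$\sum_{u\in I}\langle g_u,\theta_s-\theta_u\rangle=\frac12\Big(h^2\|\bar g\|^2-\sum_{u\in I}a_u\Big).$$
Since $H$ is affine,
$$\sum_{t\in I}H(y_t)=\sum_{u\in I}\big(F_u+\langle g_u,\bar y-\theta_u\rangle\big)=\sum_{u\in I}F_u-\frac12\sum_{u\in I}\|g_u-\bar g\|^2 .$$
The mean minimizes the sum of squared distances, so Lemma 2 gives
$$\sum_{u\in I}\|g_u-\bar g\|^2\le(h-1)\Delta.\tag{15}$$
Combining these estimates,
$$2\sum_{t\in I}\Psi(y_t)\le(h^2-1)\Delta\le3(h-1)^2\Delta .$$

*Summation.* By (14) and Lemma 2, $\|z_t-y_t\|^2\le3\delta^2R^2$ for every $t$. For $t\in I_j$, Cauchy–Schwarz and (15) give
$$\|y_t-\theta_t\|^2\le(h_j-1)^2\Delta_j\le\delta^2R^2,$$
and $y_T=\theta_T$. Since $\delta=\epsilon/3$, we conclude that $\|z_t-\theta_t\|\le(1+\sqrt3)\delta R\le\epsilon R$. ∎
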